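# A Short Proof of the Optimal Rate for Random Permutation Online Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski, Koolen and Malek proved that when adversarial data arrive in random order, online isotonic regression admits excess leave-one-out loss $\tilde O(t^{-2/3})$ and expected regret $\tilde O(T^{1/3})$. We derive this theorem from one lemma on partial sums and one application of the Cauchy–Schwarz inequality. The algorithm fills in the missing label with Gaussian noise and averages the resulting isotonic fits. Its bounds are $2t^{-2/3}$ and $6T^{1/3}$, so the logarithmic factors disappear. We also shorten and sharpen the analysis of forward algorithms, and extend the main bound to partial orders.

## 1 Introduction

*Isotonic regression* is least-squares fitting under the constraint that the fitted function be non-decreasing [1, 16]. In its online form, a learner predicts $T$ labels in $[0,1]$ one at a time. Its *regret* is the amount by which its total squared loss exceeds that of the best non-decreasing function. An adversary who chooses the instances adaptively can force linear regret [11]. Kotłowski, Koolen and Malek [12] therefore studied the *random permutation model*, where the data are arbitrary but are shuffled before the game.

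Their main result [12, Theorem 3.2] is that some algorithm has excess leave-one-out loss $\tilde O(t^{-2/3})$, and hence expected regret $\tilde O(T^{1/3})$. Counting the part imported from [11], the leave-one-out bound takes four steps:

1. Discretize the isotonic functions and count the resulting net.
2. Bound the rounding error, using the level-set structure of the offline solution.
3. Apply the Exponential Weights regret theorem for exp-concave losses, in an auxiliary game whose instances are known in advance.
4. Convert that strategy into a leave-one-out predictor by averaging over orders and stopping times.

The leave-one-out problem itself involves only one missing label. *Can it be solved directly, without a net or an auxiliary game?*

**Our contributions**  Section 3 gives a direct solution. The learner guesses the missing label from a Gaussian with standard deviation of order $t^{1/3}$, runs isotonic regression, clips the fitted value to $[0,1]$, and predicts the mean of the result. The analysis has two steps:

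1. If every guess missed the true label by the same amount $\lambda$, the total excess loss would be at most $2|\lambda|$.
2. By Cauchy–Schwarz, it hardly matters whether a wide Gaussian is centered at the true label or at $1/2$.

The proof uses no outside result, not even a structural property of isotonic regression. It gives regret $6T^{1/3}$ in place of $O(T^{1/3}\log^{2/3}T)$. This matches, up to a constant, the $\Omega(T^{1/3})$ lower bound of [11], which also holds in random order [12, Section 2.3].

The main proof is complete at the end of Section 3.1. Section 4 contains two additions. The first is a short proof of the general bound for forward algorithms [12, Theorem 4.1], again without its logarithm. The second is a regret bound of $6w^{2/3}T^{1/3}$ on partial orders of width $w$.

**Related work**  Fitting with a guessed label is the principle behind forward algorithms [2, 12] and Venn–Abers predictors [18]. The closest algorithm to ours is Heavy-$\gamma$ [12, Section 4.6], which gives a fixed guess a weight of order $t^{1/3}$ and was conjectured to have the optimal rate. The idea of perturbing the test point at this scale comes from there. The passage from leave-one-out loss to regret is due to [4, 12].

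Our two steps follow the pattern of the Follow the Perturbed Leader analysis [10]: first study a learner that sees the current outcome, then shift the noise. The integral over thresholds in the first step is Schervish's representation of the loss [17]; see [9] for its use in isotonic regression. The second step is the Cauchy–Schwarz argument behind the Hammersley–Chapman–Robbins inequality [3, 8].

The fixed design bound used in [12] can also be derived from general results on online nonparametric regression [5, 15], which again need covering numbers. Recent leave-one-out bounds for general classes include the level-set aggregation of Qian and Xu [14] and the finite-class bound of Gao and Qian [6]. The latter also describe a leave-one-out bound for Exponential Weights due to Høgsgaard, Rebeschini and Wegel. Applying a finite-class bound here would still require the net and the rounding argument.

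## 2 Problem Setup

A data set $D$ consists of instances $x_1<\dots<x_t$ and labels $y_1,\dots,y_t\in[0,1]$.[^1] Only the order of the instances matters. We therefore call a vector $\boldsymbol f$ *isotonic* if $0\le f_1\le\dots\le f_t\le 1$, and write

$$L(\boldsymbol f)=\sum_{i=1}^t(f_i-y_i)^2,\qquad L^*(D)=\min_{\text{isotonic }\boldsymbol f}L(\boldsymbol f).$$

In the random permutation model, the adversary fixes a data set of size $T$, with optimal loss $L_T^*$. Its examples arrive in a uniformly random order $\sigma$. In round $t$ the learner sees $x_{\sigma_t}$, predicts $\widehat y_{\sigma_t}$, and then sees $y_{\sigma_t}$. The expected regret is

$$R_T=\mathbb E_\sigma\Big[\sum_{t=1}^T(\widehat y_{\sigma_t}-y_{\sigma_t})^2\Big]-L_T^*.$$

### 2.1 From leave-one-out loss to regret

Our algorithms ignore the order of past examples. For a data set $D$ of size $t$, let $\widehat y_i$ be the prediction at $x_i$ given the other $t-1$ examples. The *excess leave-one-out loss* is

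$$\ell oo_t(D)=\frac1t\big(L(\widehat{\boldsymbol y})-L^*(D)\big).$$

**Lemma 2.1.** *If $\ell oo_t(D)\le B_t$ for every $t$ and every $t$-element subset $D$ of the data, then $R_T\le\sum_{t=1}^TB_t$.*

*Proof.* Let $D_t$ be the set of the first $t$ examples. Given $D_t$, each of its members is equally likely to have come last. So the expected loss in round $t$ is at most $\mathbb E[L^*(D_t)]/t+B_t$. The best isotonic function for all $T$ examples has expected loss $(t/T)L_T^*$ on $D_t$, whence $\mathbb E[L^*(D_t)]/t\le L_T^*/T$. Now sum over $t$. $\square$

From here on we fix $D$ and write $L^*$ and $\ell oo_t$.

## 3 Guessing the Label with Gaussian Noise

Let $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. For a guess $z\in\mathbb R$ of the $i$-th label, define

$$h_i(z)=\operatorname{clip}\left(\max_{1\le\ell\le i}\ \min_{i\le r\le t}\ \frac{z+\sum_{\ell\le j\le r,\ j\ne i}y_j}{r-\ell+1}\right).\tag{1}$$

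The expression inside the clip is the classical max–min formula for isotonic regression [16], with $y_i$ replaced by $z$. We simply take (1) as a definition. It does not involve $y_i$, so the learner may predict

$$\widehat y_i=\mathbb E\,h_i\big(\tfrac12+\xi\big),\qquad\text{where }\xi\sim\mathcal N(0,c^2/4)\text{ and }c=t^{1/3}.\tag{2}$$

This algorithm is deterministic and does not need to know $T$.

### 3.1 Bounding the leave-one-out loss

We first consider guesses that all have the same error.

**Lemma 3.1.** *For every $\lambda\in\mathbb R$, the vector $\boldsymbol g$ with $g_i=h_i(y_i+\lambda)$ satisfies $L(\boldsymbol g)\le L^*+2|\lambda|$.*

*Proof.* For $z=y_i+\lambda$, the fraction in (1) does not depend on $i$. Increasing $i$ widens the range of the maximum and narrows that of the minimum, so $\boldsymbol g$ is isotonic.

For $v\in(0,1)$ and $0\le k\le t$, let $S_k(v)=\sum_{j\le k}(y_j-v)$. For isotonic $\boldsymbol f$, let $k_{\boldsymbol f}(v)$ be the number of indices with $f_i\le v$. Summing the identity $(f_i-y_i)^2=(1-y_i)^2+2\int_{f_i}^1(y_i-v)\,dv$ over $i$ gives

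$$L(\boldsymbol f)=\sum_{i=1}^t(1-y_i)^2+2\int_0^1S_{k_{\boldsymbol f}(v)}(v)\,dv.$$

It therefore suffices to show, for each fixed $v$, that $S_{k_{\boldsymbol g}}\le S^*+|\lambda|$, where $S^*=\min_kS_k$.

By (1), $g_i>v$ means that some $\ell\le i$ has $\lambda+S_r-S_{\ell-1}>0$ for all $r\ge i$. That is,

$$g_i>v\iff\min_{k<i}S_k<\lambda+\min_{k\ge i}S_k.$$

At least one of these two minima equals $S^*$.

- If $\lambda>0$, the inequality holds whenever the left minimum is $S^*$, so it is equivalent to $\min_{k<i}S_k<\lambda+S^*$. Hence $k_{\boldsymbol g}$ is the first $k$ with $S_k<S^*+|\lambda|$.
- If $\lambda\le0$, the inequality fails whenever the right minimum is $S^*$, so it is equivalent to $S^*<\lambda+\min_{k\ge i}S_k$. Hence $k_{\boldsymbol g}$ is the last $k$ with $S_k\le S^*+|\lambda|$. $\square$

It remains to move the center of the guess from $y_i$ to $1/2$.

**Theorem 3.2.** *On all data sets, the algorithm (2) has $\ell oo_t\le2t^{-2/3}$ and $R_T\le6T^{1/3}$.*

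*Proof.* Fix $i$, and let $p$ and $q$ be the densities of $\frac12+\xi$ and $y_i+\xi$. Completing the square gives $\int p^2/q=e^{(2y_i-1)^2/c^2}\le e^{1/c^2}$. By Cauchy–Schwarz,

$$(\widehat y_i-y_i)^2=\Big(\int(h_i-y_i)\,p\Big)^2\le\int\frac{p^2}{q}\cdot\int(h_i-y_i)^2q\le e^{1/c^2}\,\mathbb E\big(h_i(y_i+\xi)-y_i\big)^2.$$

Sum over $i$, apply Lemma 3.1 with $\lambda=\xi$, and use $\mathbb E|\xi|\le c/2$:

$$(1-c^{-2})\,L(\widehat{\boldsymbol y})\le e^{-1/c^2}L(\widehat{\boldsymbol y})\le L^*+2\,\mathbb E|\xi|\le L^*+c.$$

Since $L(\widehat{\boldsymbol y})\le t$, we get $L(\widehat{\boldsymbol y})-L^*\le t/c^2+c=2t^{1/3}$. Lemma 2.1 then gives $R_T\le\sum_{t\le T}2t^{-2/3}\le6T^{1/3}$. $\square$

### 3.2 Computing the prediction

The expectation in (2) has a closed form. For $v\in(0,1)$, definition (1) says that $h_i(z)>v$ exactly when $z>Q(v)$, where

$$Q(v)=v+\max_{r\ge i}\sum_{j=i+1}^r(v-y_j)-\max_{\ell\le i}\sum_{j=\ell}^{i-1}(y_j-v).$$

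With $\Phi$ the standard normal distribution function, it follows that

$$\widehat y_i=\int_0^1\Phi\Big(\frac{1-2Q(v)}{c}\Big)\,dv.$$

Each maximum in $Q$ is the upper envelope of at most $t$ lines with sorted slopes, so the usual stack scan finds all linear pieces of $Q$ in $O(t)$ steps. Each piece is integrated using the antiderivative $u\Phi(u)+\Phi'(u)$ of $\Phi$. If the data are kept sorted, a round costs $O(t)$ arithmetic operations and evaluations of $\Phi$ and $\Phi'$.

## 4 Forward Algorithms and Partial Orders

### 4.1 Forward algorithms

A *forward algorithm* in the sense of [12] predicts $\widehat y_i=h_i(y_i')$ for a guess $y_i'$ confined to $[0,1]$. Theorem 4.1 of [12] bounds its excess leave-one-out loss by $O(\sqrt{\log t/t})$, using a partition of the level sets and a refined max–min formula. It is enough to restrict (1) to long intervals, a device familiar from statistical risk bounds [19]. For related estimates on the effect of changing one label, see [7].

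**Theorem 4.1.** *Every forward algorithm has $\ell oo_t\le6/\sqrt t$.*

*Proof.* Put $y_i^*=h_i(y_i)$. By Lemma 3.1 and its proof, $\boldsymbol y^*$ is isotonic and has loss $L^*$. Extend it by $y_j^*=0$ for $j<1$ and $y_j^*=1$ for $j>t$, and let $m=\lfloor\sqrt t\rfloor$.

Write $\overline y_{\ell,r}$ for the mean of $y_\ell,\dots,y_r$. Changing one label moves a mean of at least $m+1$ labels by at most $1/(m+1)$. So if $i+m\le t$,

$$\widehat y_i\le\max_{\ell\le i}\min_{r\ge i+m}\overline y_{\ell,r}+\frac1{m+1}\le y_{i+m}^*+\frac1{m+1},$$

and the final bound is trivial if $i+m>t$. Restricting the maximum to $\ell\le i-m$ likewise gives $\widehat y_i\ge y_{i-m}^*-\frac1{m+1}$. The squared loss is $2$-Lipschitz on $[0,1]$, so

$$t\cdot\ell oo_t\le2\sum_{i=1}^t|\widehat y_i-y_i^*|\le2\sum_{i=1}^t\Big(y_{i+m}^*-y_{i-m}^*+\frac1{m+1}\Big)\le4m+\frac{2t}{m+1}\le6\sqrt t.\qquad\square$$

This order is best possible for the class, because one of its members has $\ell oo_t=\Omega(t^{-1/2})$ [12, Lemma 4.4].

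### 4.2 Partial orders

Efficient algorithms for partially ordered instances were posed as an open problem in [12]. The algorithm (2) makes sense there. Let $h_i(z)$ be the clipped value at $i$ of the least-squares order-preserving fit with $y_i$ replaced by $z$. The *width* of a partial order is the largest size of a set of pairwise incomparable elements. The learner knows the width $w_t$ of its $t$ instances, and we let it use $c=(t/w_t)^{1/3}$.

**Theorem 4.2.** *If the instances have width at most $w$, this algorithm has $\ell oo_t\le2(w/t)^{2/3}$ and $R_T\le6w^{2/3}T^{1/3}$.*

The only change in the proof is a factor $w_t$ in Lemma 3.1; see Appendix A.

The function $h_i$ is non-decreasing with values in $[0,1]$. Averaging it over the quantiles of $\frac12+\xi$ at levels $(k-\frac12)/N$, $k=1,\dots,N$, therefore approximates (2) within $1/N$. Thus $N=\lceil t^{2/3}\rceil$ calls to an offline solver (see, e.g., [13]) suffice, at an extra cost of at most $2t^{-2/3}$ in $\ell oo_t$.

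## 5 Conclusion

The rate $T^{1/3}$ comes from balancing two costs. Noise of scale $c$ in the guessed label adds at most $c$ to the total leave-one-out loss, and not knowing where to center the noise adds at most $t/c^2$. This proves the main theorem of [12] directly, determines the minimax regret up to a constant factor, and carries over to partial orders.

**Open problem**  Our algorithm differs from Heavy-$\gamma$, and we do not settle the conjecture of [12] about that algorithm. We also do not claim that Theorem 4.2 is tight for every partial order. Can a suitable choice of $c$ make (2) optimal on multidimensional grids?

[^1]: Ties cause no difficulty. Order equal instances by independent uniform tags. For every value of the tags, this only enlarges the comparison class, so the bounds continue to hold. Averaging the prediction over the tags makes it deterministic and, by convexity, does not increase the loss.

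## A Proof of Theorem 4.2

An *upper set* is a set of instances that contains everything above each of its members. The letters $U$ and $V$ denote upper sets throughout. We use the classical max–min formula [16, Section 1.4]: for any real labels on a finite partial order, the least-squares order-preserving fit at $i$ equals $\max_{U\ni i}\min_{V\not\ni i}$ of the mean label on $U\setminus V$.

We claim that $g_i=h_i(y_i+\lambda)$ satisfies

$$L(\boldsymbol g)\le L^*+2w_t|\lambda|.\tag{3}$$

The case $\lambda=0$ is immediate. Reversing the order and replacing every label $y$ by $1-y$ changes the sign of $\lambda$ and preserves the losses, so we may assume $\lambda>0$. As in Lemma 3.1, the max–min formula shows that $\boldsymbol g$ is isotonic.

Put $C_v(A)=\sum_{j\in A}(v-y_j)$. Every $\boldsymbol f\in[0,1]^t$ satisfies

$$L(\boldsymbol f)=\sum_iy_i^2+2\int_0^1C_v(\{i:f_i>v\})\,dv.$$

Fix $v\in(0,1)$. Let $V^*$ minimize $C_v$ over upper sets, and put $e(U)=C_v(U)-C_v(V^*)\ge0$. To prove (3), it suffices to show that the upper set $W=\{i:g_i>v\}$ has $e(W)\le w_t\lambda$. By the max–min formula,

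$$i\in W\iff\text{some }U\ni i\text{ has }C_v(U\setminus V)<\lambda\text{ for all }V\not\ni i.\tag{4}$$

Call $U$ *cheap* if $e(U)<\lambda$. Every cheap set lies in $W$, because $C_v(U\setminus V)=e(U)-e(U\cap V)<\lambda$. Conversely, every $i\in W$ lies in a cheap set. If $i\in V^*$, take $V^*$. Otherwise take $U\cup V^*$ with $U$ from (4), for which $e(U\cup V^*)=C_v(U\setminus V^*)<\lambda$.

If $W$ is empty, then so is $V^*$, and $e(W)=0$. Otherwise, choose a cheap set containing each minimal element of $W$. There are at most $w_t$ minimal elements, and the chosen sets have union $W$. Since

$$e(U\cup V)=e(U)+e(V)-e(U\cap V)\le e(U)+e(V),$$

we obtain $e(W)\le w_t\lambda$, which proves (3).

The proof of Theorem 3.2, with (3) in place of Lemma 3.1, now gives

$$L(\widehat{\boldsymbol y})-L^*\le\frac t{c^2}+w_tc=2w_t^{2/3}t^{1/3}\le2w^{2/3}t^{1/3}.$$

The regret bound follows from Lemma 2.1, whose proof does not use linearity of the order. $\square$
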